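\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\def\1{\mathbf 1}
\def\R{\mathbb R}
\def\cD{\mathcal D}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\scrC{\mathscr C}
\def\fF{\mathfrak F}
\def\SPAN{\textup{span}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\title{Deviations and Consistency of Unregularized Linear Classification without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Telgarsky's finite sample theorem for linear
classifiers which approximately minimize an unregularized convex risk. The
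theorem is recovered in full, with no added assumption on the loss, the
distribution, or the norm of the classifier. Earlier proofs split the problem
along a hard core by means of convex duality in function spaces. Here the
splitting follows in a few lines from a parallelogram identity for the
exponential loss. The accompanying consistency theorems are also recovered,
by a direct clipping argument.
\end{abstract}

\section{Introduction}

A linear classifier predicts with the sign of a weighted sum of features.
Logistic regression and boosting choose the weights by minimizing a convex
loss over a sample. Without a regularizer there may be no minimizer, and
nearly optimal weights may be arbitrarily large, so generalization bounds
based on norms do not apply directly.

\citet{T12} resolved this for finitely many features. His main theorem
(Theorem 6.4 there) divides the examples into a \emph{hard core} and its
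complement. For every approximate empirical minimizer, it bounds the excess
convex risk over the first part and the classification error over the second.
His consistency results (Theorems 7.1 and 7.4) are deduced from it. Most of the
effort goes into showing that a weighting which is nearly optimal for the
whole sample is nearly optimal for each part. That argument passes through
conjugates of integral functionals on $L^\infty$, Fenchel duality, a second,
primal notion of hard core, and the equivalence of the two notions.

The closest later work is that of \citet{TDS15}. They obtain a decomposition
of the same kind from duality in Orlicz spaces, and they use the exponential
loss to make it canonical. Again by duality, they show that conditional
probability models converge along minimizing sequences. For a fixed finite
sample, a decomposition based on the exponential loss appears earlier in the
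work of \citet{MRS11}.

The aim of this note is to prove the theorem of \citet{T12} without this
structure theory.

\subsection{Contribution}

The proof rests on two observations.
\begin{description}
\item[Exponential weights converge.]
Along a minimizing sequence $(\lambda_k)$ for the true exponential risk, the
square roots of the pointwise losses are Cauchy in $L^2$. The losses
therefore have a limit, and this limit vanishes off the hard core.
\item[Differences split the sample.]
When $k$ is much larger than $l$, and $l$ is large, the weighting
$\lambda_k-\lambda_l$ has huge margins where the limit vanishes and negligible
margins elsewhere. Adding it to any predictor removes the empirical loss off
the hard core at no cost in the limit, whatever the loss function.
\end{description}
These replace all the duality and the primal hard cores. What remains is a
compactness argument in $\R^n$ and the same textbook inequalities that the
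original proof uses.

The ingredients have precedents. Showing that a minimizing sequence is Cauchy
is the classical proof of the Hilbert projection theorem. It was adapted to
information projections by \citet{C75} and \citet{CM03}, and a version with an
exponential objective appears in \citet[Lemma A1.1]{DS94}. Minimizing an
exponential moment to obtain a centering density is also familiar from
arbitrage theory \citep{R94}. The contribution here is to combine this method
with the differences $\lambda_k-\lambda_l$. The analysis over the hard core
follows the plan of \citet{T12}, with a standard localization by convexity
\citep{HP93}. The clipping argument for consistency is that of \citet{BT07}
and \citet[Chapter 12]{SF12}, specialized to finite classes.

\subsection{Outline}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:cores} defines
hard cores and constructs the limiting weights, and Section~\ref{sec:risk}
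states the two facts about convex risk that are needed. The main theorem is in
Section~\ref{sec:dev}, along with an item by item comparison to the original
statement. Section~\ref{sec:cons} treats consistency. Proofs, and the standard
inequalities they quote, are in the appendices. No result of \citet{T12} is
assumed.

\section{Notation}
\label{sec:notation}

\begin{definition}
A \emph{linear classification problem} $(\cH,\mu)$ consists of a probability
measure $\mu$ on $\cX\times\{-1,+1\}$ and a set $\cH=\{h_1,\dots,h_n\}$ of
measurable maps $\cX\to[-1,+1]$. For $\lambda\in\R^n$, put
\[
H\lambda:=\sum_{j=1}^n\lambda[j]\,h_j,
\qquad
(A\lambda)(x,y):=-y(H\lambda)(x).
\]
Write $\SPAN(\cH):=\{H\lambda:\lambda\in\R^n\}$, and let $\fF$ be the class of
all measurable maps $\cX\to\R$.
\end{definition}

Norms on $\R^n$ are Euclidean. Thus $A\lambda=\langle\lambda,a\rangle$, where
$a(x,y):=-y(h_j(x))_{j=1}^n$ has $\|a\|\le\sqrt n$. Brackets, as in $[p>0]$,
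denote the set where a condition holds.

\begin{definition}
$\Phi$ is the set of convex $\phi:\R\to\R$ with $\phi(0)>0$ and
$\lim_{z\to-\infty}\phi(z)=0$.
\end{definition}

Such a loss is continuous. The limit at $-\infty$ rules out negative
subgradients, so $\phi$ is nondecreasing and nonnegative. It also forces any
subgradient $g$ at $0$ to be positive, and then
\begin{equation}
\label{eq:slope}
\phi(z)\ge g\max\{z,0\}\qquad\text{for all }z\in\R.
\end{equation}

\begin{definition}
For a measurable $C\subseteq\cX\times\{-1,+1\}$ and $f\in\fF$, the convex and
classification risks over $C$ are
\[
\cR_{\phi;C}(f):=\int_C\phi(-yf(x))\,d\mu(x,y),
\qquad
\cR_{\cL;C}(f):=\mu\big(C\cap[y\ne\operatorname{sign}f(x)]\big),
\]
with $\operatorname{sign}0:=+1$. The set $C$ is omitted when it is the whole
space, and a class in place of $f$ denotes the infimum over that class. A
superscript $m$ means that $\mu$ is replaced by the empirical measure $\mu_m$
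of $m$ independent draws from $\mu$. A weighting $\lambda$ is
\emph{$\epsilon$-suboptimal} if
$\cR^m_\phi(H\lambda)\le\cR^m_\phi(\SPAN(\cH))+\epsilon$.
\end{definition}

\section{Hard cores}
\label{sec:cores}

The following definition is that of \citet{T12}.

\begin{definition}
Let $\cD$ be the set of nonnegative $q\in L^1(\mu)$ with
$\int q\,A\lambda\,d\mu=0$ for every $\lambda\in\R^n$. A \emph{hard core} is a
set $\scrC=[q>0]$, with $q\in\cD$, such that $\mu([p>0]\setminus\scrC)=0$ for
every $p\in\cD$.
\end{definition}

If the exponential risk had a minimizer $\bar\lambda$, setting its gradient to
zero would give $\exp(A\bar\lambda)\in\cD$. The minimizer may be missing, but
the corresponding weights always exist.

\begin{theorem}
\label{thm:limit}
For every problem $(\cH,\mu)$ there are $\lambda_1,\lambda_2,\ldots\in\R^n$
and $p\in\cD$ such that $\exp(A\lambda_k)\to p$, both in $L^1(\mu)$ and
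$\mu$-a.e.
\end{theorem}

The reason is that $E(\lambda):=\int\exp(A\lambda)\,d\mu$ satisfies
\begin{equation}
\label{eq:par}
\int\left(e^{Au/2}-e^{Av/2}\right)^2d\mu
=E(u)+E(v)-2E\left(\frac{u+v}2\right),
\end{equation}
as one sees by expanding the square. The right side is small whenever $u$ and
$v$ both nearly minimize $E$. Appendix~\ref{app:cores} completes the proof.

\section{Hard cores and convex risk}
\label{sec:risk}

Each half of the definition of a hard core is used once. First, since the
hard core supports an element of $\cD$, the true risk over it grows in every
direction that affects predictions there.

\begin{theorem}
\label{thm:growth}
Let $\phi\in\Phi$, and let $C=[q>0]$ with $q\in\cD$. There are a subspace
$V\subseteq\R^n$, with orthogonal projection $\pi$, and a real $\gamma>0$ with
the following properties.
\begin{enumerate}
\item At $\mu$-a.e.\ point of $C$, $A\lambda=A\pi\lambda$ for all
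$\lambda\in\R^n$.
\item $\cR_{\phi;C}(H\lambda)\ge\gamma\|\lambda\|$ for all $\lambda\in V$.
\end{enumerate}
\end{theorem}

Second, since the hard core is maximal, the function $p$ of
Theorem~\ref{thm:limit} vanishes a.e.\ outside it. The differences
$\lambda_k-\lambda_l$ then split the empirical problem.

\begin{theorem}
\label{thm:split}
Let $\phi\in\Phi$ and a hard core $\scrC$ be given. With probability 1, for
every $\epsilon\ge0$, every $\epsilon$-suboptimal $\lambda$ satisfies
\[
\cR^m_{\phi;\scrC}(H\lambda)\le\cR^m_{\phi;\scrC}(\SPAN(\cH))+\epsilon
\qquad\text{and}\qquad
\cR^m_{\phi;\scrC^c}(H\lambda)\le\epsilon.
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:risk}.

\section{Deviation inequalities}
\label{sec:dev}

Convex risk is converted to classification risk through the calibration
theory of \citet{Z04} and \citet{BJM06}.

\begin{proposition}[{\citealp{BJM06}}]
\label{prop:psi}
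Let $\phi\in\Phi$ be differentiable at 0. Its \emph{$\psi$-transform} is a
convex function $\psi:[0,1]\to[0,\infty)$ which vanishes exactly at 0, and
which satisfies, for every probability measure $\mu$ and every $f\in\fF$,
\[
\psi\big(\cR_\cL(f)-\cR_\cL(\fF)\big)\le\cR_\phi(f)-\cR_\phi(\fF).
\]
\end{proposition}

In particular $\psi$ is increasing. Its inverse is extended to all $r\ge0$ by
$\psi^{-1}(r):=\sup\{\theta\in[0,1]:\psi(\theta)\le r\}$.

\begin{theorem}
\label{thm:main}
Let a problem $(\cH,\mu)$, a hard core $\scrC$, a loss $\phi\in\Phi$, and
$\rho>0$ be given. There are $b,c>0$, depending only on these, with the
following property. Given $m\ge1$ and $\delta\in(0,1)$, set
$\delta':=\delta/8$,
\[
\alpha(k):=\frac{n\ln(2k+1)+\ln(4/\delta')}{k},
\qquad
\beta(k):=\frac{c\big(\sqrt{\ln n}+4\sqrt{\ln(2/\delta')}\big)}{\sqrt k},
\]
and $G:=\cR_{\phi;\scrC}(\SPAN(\cH))-\cR_{\phi;\scrC}(\fF)$. With probability
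at least $1-\delta$, all of the following hold for every
$\epsilon\in[0,\rho]$ and every $\epsilon$-suboptimal $\lambda$.
\begin{enumerate}
\item The numbers $m_\scrC$ and $m_+$ of sample points in $\scrC$ and
$\scrC^c$ satisfy
\[
\frac{m_\scrC}m\ge\mu(\scrC)-\sqrt{\frac{\ln(1/\delta')}{2m}},
\qquad
\frac{m_+}m\ge\mu(\scrC^c)-\sqrt{\frac{\ln(1/\delta')}{2m}}.
\]
\item Off the hard core,
\[
\cR_{\cL;\scrC^c}(H\lambda)
\le\frac{\epsilon}{\phi(0)}+2\sqrt{\frac{\epsilon\,\alpha(m)}{\phi(0)}}+4\alpha(m).
\]
If $\epsilon<\phi(0)/m$, then $\cR_{\cL;\scrC^c}(H\lambda)\le4\alpha(m)$.
\item Suppose $m\ge c^2\ln(1/\delta')$. Then $H\lambda$ agrees $\mu$-a.e.\ on
$\scrC$ with some $H\lambda'$ having $\|\lambda'\|\le b$, and
\[
\cR_{\phi;\scrC}(H\lambda)-\cR_{\phi;\scrC}(\SPAN(\cH))\le\epsilon+\beta(m).
\]
If also $\phi$ is differentiable at 0, then
\[
\cR_{\cL;\scrC}(H\lambda)-\cR_{\cL;\scrC}(\fF)
\le\psi^{-1}\big(\epsilon+\beta(m)+G\big).
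\]
\item If $m\ge c^2\ln(1/\delta')$, $\epsilon<\phi(0)/m$, and $\phi$ is
differentiable at 0, then
\[
\cR_\cL(H\lambda)-\cR_\cL(\fF)
\le\psi^{-1}\big(\epsilon+\beta(m)+G\big)+4\alpha(m).
\]
\end{enumerate}
\end{theorem}

This contains Theorem 6.4 of \citet{T12}, where $b$ and $c$ depend on the same
data. Item 1 is identical, and the other items there differ only as follows.
\begin{itemize}
\item Item 2 has $\alpha(m_+)$ in place of $\alpha(m)$, and an extra factor 2
under the root.
\item Item 3 has $\beta(m_\scrC)$ in place of $\beta(m)$, and assumes
$m_\scrC\ge c^2(\ln n+\ln(6/\delta'))$.
\item Item 4 has $\beta(m\mu(\scrC)/2)$ and $\alpha(m\mu(\scrC^c)/2)$, and its
hypotheses include $m\ge2c^2(\ln n+\ln(1/\delta'))/\mu(\scrC)$.
\end{itemize}
Each of these hypotheses implies $m\ge c^2\ln(1/\delta')$. Each of these
arguments of $\alpha$ and $\beta$ is at most $m$, and both functions are
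decreasing (with value $\infty$ at 0). The original bounds therefore follow.

\section{Consistency}
\label{sec:cons}

\citet{T12} reaches consistency through his deviation theorem. There is a
shorter path, which uses no hard core. Clipping a predictor bounds its loss
and leaves its sign unchanged, an idea used for AdaBoost by \citet{BT07} and
\citet[Chapter 12]{SF12}. For a finite class it gives the following.

\begin{proposition}
\label{prop:clip}
Let $(\cH,\mu)$ be given, and let $\phi\in\Phi$ be differentiable at 0. With
probability at least $1-\delta$, every $\lambda\in\R^n$ and $t>0$ satisfy
\[
\psi\big(\cR_\cL(H\lambda)-\cR_\cL(\fF)\big)
\le\cR^m_\phi(H\lambda)-\cR_\phi(\fF)+\phi(-t)+2\phi(t)\sqrt\kappa,
\]
where $\kappa:=\big((n+1)\ln(2m+1)+\ln(4/\delta)\big)/m$.
\end{proposition}

\begin{theorem}
\label{thm:cons}
Let $\phi\in\Phi$ be differentiable at 0, and let $\cH_1,\cH_2,\ldots$ be
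finite classes with $\cR_\phi(\SPAN(\cH_i))\to\cR_\phi(\fF)$. There are sample
sizes $m_i\uparrow\infty$ for which the following holds almost surely.
Whenever $\epsilon_i\to0$, and each $\lambda_i$ is $\epsilon_i$-suboptimal for
$\cH_i$ on the sample of size $m_i$,
\[
\cR_\cL(H_i\lambda_i)\to\cR_\cL(\fF).
\]
\end{theorem}

A constant sequence of classes gives Theorem 7.1 of \citet{T12}. His Theorem
7.4 assumes an \emph{L-SRM family}, which by definition contains for each $i$
a class $\cH_{j_i}$ with $\cR_\phi(\SPAN(\cH_{j_i}))<\cR_\phi(\fF)+1/i$. It
follows by applying Theorem~\ref{thm:cons} to these classes.

\begin{thebibliography}{99}

\bibitem[Anthony and Shawe-Taylor(1993)]{AST93}
M.~Anthony and J.~Shawe-Taylor.
A result of Vapnik with applications.
\emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem[Bartlett et~al.(2006)]{BJM06}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
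Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem[Bartlett and Traskin(2007)]{BT07}
P.~L. Bartlett and M.~Traskin.
AdaBoost is consistent.
\emph{Journal of Machine Learning Research}, 8:2347--2368, 2007.

\bibitem[Cortes et~al.(2013)]{CGM13}
C.~Cortes, S.~Greenberg, and M.~Mohri.
Relative deviation learning bounds and generalization with unbounded loss
functions. arXiv:1310.5796, 2013.

\bibitem[Csisz\'ar(1975)]{C75}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2003)]{CM03}
I.~Csisz\'ar and F.~Mat\'u\v{s}.
Information projections revisited.
\emph{IEEE Transactions on Information Theory}, 49:1474--1490, 2003.

\bibitem[Delbaen and Schachermayer(1994)]{DS94}
F.~Delbaen and W.~Schachermayer.
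A general version of the fundamental theorem of asset pricing.
\emph{Mathematische Annalen}, 300:463--520, 1994.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Hjort and Pollard(1993)]{HP93}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Technical report, 1993. arXiv:1107.3806.

\bibitem[Mukherjee et~al.(2011)]{MRS11}
I.~Mukherjee, C.~Rudin, and R.~E. Schapire.
The rate of convergence of AdaBoost.
In \emph{COLT}, 2011. arXiv:1106.6024.

\bibitem[Rogers(1994)]{R94}
L.~C.~G. Rogers.
Equivalent martingale measures and no-arbitrage.
\emph{Stochastics and Stochastics Reports}, 51:41--49, 1994.

\bibitem[Schapire and Freund(2012)]{SF12}
R.~E. Schapire and Y.~Freund.
\emph{Boosting: Foundations and Algorithms}. MIT Press, 2012.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
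S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Telgarsky(2012)]{T12}
M.~Telgarsky.
Statistical consistency of finite-dimensional unregularized linear
classification. arXiv:1206.3072, 2012.

\bibitem[Telgarsky et~al.(2015)]{TDS15}
M.~Telgarsky, M.~Dud\'ik, and R.~E. Schapire.
Convex risk minimization and conditional probability estimation.
In \emph{COLT}, 2015. arXiv:1506.04513.

\bibitem[Zhang(2004)]{Z04}
T.~Zhang.
Statistical behavior and consistency of classification methods based on convex
risk minimization. \emph{Annals of Statistics}, 32:56--85, 2004.

\end{thebibliography}

\appendix

\section{Technical preliminaries}

Besides Hoeffding's inequality and Proposition~\ref{prop:psi}, two standard
bounds are quoted. The first is the relative VC inequality, combined with
Sauer's lemma. Its usual measurability conditions hold for the halfspace
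classes used here.

\begin{proposition}[{\citealp{AST93}; \citealp[Section 3]{CGM13}}]
\label{prop:vc}
Consider a class of sets of VC dimension at most $d$, and put
$\kappa:=(d\ln(2m+1)+\ln(4/\delta))/m$. With probability at least $1-\delta$,
every set $S$ in the class satisfies
\[
\mu(S)\le\mu_m(S)+2\sqrt{\kappa\,\mu(S)},
\qquad\text{and hence}\qquad
\mu(S)\le\mu_m(S)+2\sqrt{\kappa\,\mu_m(S)}+4\kappa.
\]
\end{proposition}

When $f$ ranges over a vector space of dimension at most $d$, the sets
$[f\ge0]$ have VC dimension at most $d$ \citep[Theorem 13.9]{DGL96}. So do the
sets $[f>0]$, by taking complements.

The second is the Rademacher bound for Lipschitz losses on a ball.

\begin{proposition}[{\citealp[Theorem 26.12]{SB14}}]
\label{prop:rad}
Let $(a_i,s_i)_{i=1}^m$ be independent copies of a pair $(a,s)$ with
$a\in\R^n$ and $\|a\|\le R$. Suppose each $\ell(\cdot,s)$ is $L$-Lipschitz,
and $|\ell(z,s)|\le M$ for $|z|\le bR$. With probability at least $1-\delta$,
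every $\lambda$ with $\|\lambda\|\le b$ satisfies
\[
\mathbb E\,\ell(\langle\lambda,a\rangle,s)
-\frac1m\sum_{i=1}^m\ell(\langle\lambda,a_i\rangle,s_i)
\le\frac{2LbR+M\sqrt{2\ln(2/\delta)}}{\sqrt m}.
\]
\end{proposition}

\section{Deferred material from Section~\ref{sec:cores}}
\label{app:cores}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Choose $\lambda_k$ with $E(\lambda_k)\to\inf E$. By \eqref{eq:par},
\[
\int\left(e^{A\lambda_k/2}-e^{A\lambda_l/2}\right)^2d\mu
\le E(\lambda_k)+E(\lambda_l)-2\inf E\to0
\qquad(k,l\to\infty).
\]
So $e^{A\lambda_k/2}$ converges in $L^2(\mu)$. By Cauchy--Schwarz, its square
$e^{A\lambda_k}$ converges in $L^1(\mu)$ to some $p\ge0$. After passing to a
subsequence, it also converges $\mu$-a.e.

For $v\in\R^n$ and $t\in\R$, the function $e^{tAv}$ is bounded, so
\[
\int p\,e^{tAv}\,d\mu=\lim_kE(\lambda_k+tv)\ge\inf E=\int p\,d\mu.
\]
The left side is thus minimized at $t=0$, and its derivative there,
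$\int p\,Av\,d\mu$, is zero. Hence $p\in\cD$.
\end{proof}

\section{Deferred material from Section~\ref{sec:risk}}
\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $K$ be the subspace of those $\lambda$ with $A\lambda=0$ a.e.\ on $C$, and
set $V:=K^\perp$. Item 1 follows by discarding one null set for each vector in
a basis of $K$.

Put $N(\lambda):=\int_C\max\{A\lambda,0\}\,d\mu$. If $N(\lambda)=0$, then
$q\,A\lambda$ is a.e.\ nonpositive and has integral zero, so $\lambda\in K$.
The continuous function $N$ is therefore bounded away from zero on the unit
sphere of $V$. Item 2 follows, since $N$ is positively homogeneous and
$\cR_{\phi;C}(H\lambda)\ge gN(\lambda)$ by \eqref{eq:slope}. (If $V=\{0\}$,
any $\gamma$ will do.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Take $(\lambda_k)$ and $p$ from Theorem~\ref{thm:limit}. With probability 1,
every sample point has $e^{A\lambda_k}\to p<\infty$, and, by maximality of
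$\scrC$, every sample point with $p>0$ lies in $\scrC$. At a sample point,
$A\lambda_k$ has a finite limit if $p>0$ and tends to $-\infty$ if $p=0$. In
both cases, for every $u\in\R^n$,
\[
\lim_{l\to\infty}\lim_{k\to\infty}\phi\big(A(u+\lambda_k-\lambda_l)\big)
=\phi(Au)\,\1_{[p>0]}\le\phi(Au)\,\1_\scrC.
\]
Averaging over the sample gives
$\cR^m_\phi(\SPAN(\cH))\le\cR^m_{\phi;\scrC}(Hu)$ for every $u$. An
$\epsilon$-suboptimal $\lambda$ consequently satisfies
\[
\Big(\cR^m_{\phi;\scrC}(H\lambda)-\cR^m_{\phi;\scrC}(\SPAN(\cH))\Big)
+\cR^m_{\phi;\scrC^c}(H\lambda)\le\epsilon,
\]
and both summands are nonnegative.
\end{proof}

\begin{remark}
The existence of a hard core is a by-product: $[p>0]$ is one. Indeed, given
$q\in\cD$, apply Theorem~\ref{thm:growth} with $\phi=\exp$. Since
$E(\lambda_k)$ is bounded, so is $\pi\lambda_k$. Hence
$p=\lim_ke^{A\pi\lambda_k}>0$ a.e.\ on $[q>0]$.
\end{remark}

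\section{Deferred material from Section~\ref{sec:dev}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apart from null events, five events of probability at most $\delta'$ each are
discarded below. None of them depends on $\lambda$ or $\epsilon$.

(Item 1.) Apply Hoeffding's inequality to $\1_\scrC$ and to $\1_{\scrC^c}$.

(Item 2.) A misclassified point has $A\lambda\ge0$, and so has loss at least
$\phi(0)$. By Theorem~\ref{thm:split},
$\cR^m_{\cL;\scrC^c}(H\lambda)\le\epsilon/\phi(0)$. This risk is a multiple of
$1/m$, so it is zero when $\epsilon<\phi(0)/m$. The error sets
\[
\scrC^c\cap\big([H\lambda\ge0]\mathbin{\triangle}[y=+1]\big),
\qquad\lambda\in\R^n,
\]
have VC dimension at most $n$, because symmetric difference or intersection
with a fixed set cannot increase it. Proposition~\ref{prop:vc}, with failure
probability $\delta'$ and $\kappa=\alpha(m)$, gives both bounds.

(Item 3.) Write $F(u):=\cR_{\phi;\scrC}(Hu)$ and
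$F_m(u):=\cR^m_{\phi;\scrC}(Hu)$. Take $V,\pi,\gamma$ from
Theorem~\ref{thm:growth} with $C=\scrC$. Then $F=F\circ\pi$, and almost surely
$F_m=F_m\circ\pi$. Set
\[
b:=\frac{\phi(0)+\rho+1}{\gamma},
\qquad r:=b\sqrt n,
\qquad c:=4\big(Lr+\phi(r)\big),
\]
where $L$ is a subgradient of $\phi$ at $r$, and let
$B:=\{u\in V:\|u\|\le b\}$. Apply Proposition~\ref{prop:rad} twice, with
$s=\1_\scrC$ and $\ell(z,s)=\pm s\,\phi(\min\{z,r\})$. Since
$\ln(1/\delta')\ge1$,
\[
\Delta:=\sup_{u\in B}|F(u)-F_m(u)|
\le\frac c2\sqrt{\frac{\ln(1/\delta')}m}.
\]
Thus $2\Delta\le\beta(m)$, and $\Delta\le1/2$ by the hypothesis on $m$.

Let $\lambda':=\pi\lambda$. By Theorem~\ref{thm:split},
$F_m(\lambda')\le F_m(0)+\epsilon\le\phi(0)+\rho$. By convexity,
$F_m\le\phi(0)+\rho$ on the whole segment from $0$ to $\lambda'$. On the other
hand, every $u\in V$ with $\|u\|=b$ has
$F_m(u)\ge\gamma b-\Delta>\phi(0)+\rho$. The segment contains no such $u$, so
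$\lambda'\in B$. Using Theorem~\ref{thm:split} again, every $u\in B$ satisfies
\[
F(\lambda)=F(\lambda')\le F_m(\lambda')+\Delta
\le F_m(u)+\epsilon+\Delta\le F(u)+\epsilon+\beta(m).
\]
On $V\setminus B$ one has $F\ge\gamma b>F(0)$, so
$\inf_BF=\inf_VF=\cR_{\phi;\scrC}(\SPAN(\cH))$. This proves the convex risk
bound.

The classification bound is trivial if $\mu(\scrC)=0$. Otherwise, apply
Proposition~\ref{prop:psi} to $\mu(\cdot\mid\scrC)$ and multiply by
$\mu(\scrC)$. Convexity and $\psi(0)=0$ give
$\psi(\mu(\scrC)\theta)\le\mu(\scrC)\psi(\theta)$, so
\[
\psi\big(\cR_{\cL;\scrC}(H\lambda)-\cR_{\cL;\scrC}(\fF)\big)
\le\cR_{\phi;\scrC}(H\lambda)-\cR_{\phi;\scrC}(\fF)
\le\epsilon+\beta(m)+G.
\]

(Item 4.) Add the last bounds of items 2 and 3, and use
$\cR_\cL(\fF)\ge\cR_{\cL;\scrC}(\fF)$.
\end{proof}

\section{Deferred material from Section~\ref{sec:cons}}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
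The sets $[Au>s]$, with $u\in\R^n$ and $s\in\R$, have VC dimension at most
$n+1$, and they include the empty set and the whole space. By
Proposition~\ref{prop:vc}, with probability at least $1-\delta$, each of them
satisfies $\mu(S)\le\mu_m(S)+2\sqrt\kappa$.

Let $f:=\max\{-t,\min\{t,H\lambda\}\}$. Its loss $\phi(-yf(x))$ is a
continuous nondecreasing function of $A\lambda$ with values in $[0,\phi(t)]$,
and it is at most $\phi(A\lambda)+\phi(-t)$. Each set
$S_\tau:=[\phi(-yf(x))>\tau]$ thus belongs to the class above, and
\[
\cR_\phi(f)=\int_0^{\phi(t)}\mu(S_\tau)\,d\tau
\le\cR^m_\phi(f)+2\phi(t)\sqrt\kappa
\le\cR^m_\phi(H\lambda)+\phi(-t)+2\phi(t)\sqrt\kappa.
\]
Now apply Proposition~\ref{prop:psi} to $f$, which has the same sign as
$H\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix $f_i\in\SPAN(\cH_i)$ with $\cR_\phi(f_i)\to\cR_\phi(\fF)$. Choose
increasing $m_i$ large enough for two conditions. First,
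Proposition~\ref{prop:clip}, applied to $\cH_i$ with $\delta=2^{-i}$, has
$\sqrt\kappa\le1/i$. Second, $\cR^{m_i}_\phi(f_i)\le\cR_\phi(f_i)+1/i$ with
probability at least $1-2^{-i}$, as the law of large numbers permits.
Suboptimality gives
$\cR^{m_i}_\phi(H_i\lambda_i)\le\cR^{m_i}_\phi(f_i)+\epsilon_i$. So, by the
Borel--Cantelli lemma, almost surely every such sequence $(\lambda_i)$
satisfies
\[
\limsup_{i\to\infty}\psi\big(\cR_\cL(H_i\lambda_i)-\cR_\cL(\fF)\big)\le\phi(-t)
\qquad\text{for all }t>0.
\]
Let $t\to\infty$. Since $\psi$ is increasing and vanishes only at 0, the
result follows.
\end{proof}

\end{document}
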